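# Limits of the Battery–Cost Tradeoff for Internet Data Centers with One Storage Bank and Many Outage Regions

Claude

*Autonomous unpublished manuscript*

**Abstract** Lyapunov optimization gives Internet data centers an energy cost gap that is inversely proportional to battery capacity. We ask how far this tradeoff can be improved when one lossless storage bank serves data centers in $N$ regions, whose grids fail and recover independently at exponential times. An online operator is compared with a clairvoyant one whose battery is $K$ times smaller. With convex costs, the Lyapunov algorithm has excess cost $O(1/K)$. We construct instances on which no online policy has a better order while $K=O(\sqrt N)$, and on which a positive excess remains until $K$ is of order $N$. Both thresholds are sharp up to logarithmic factors when the input statistics are known. For excess $\varepsilon$, a ratio $K=O(N\log\log(1/\varepsilon))$ suffices for arbitrary mean times to attack and recover. If these times are common to all regions, $\sqrt N$ times a polylogarithmic factor suffices.

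**Keywords** Internet data centers · Power outages · Energy storage · Lower bounds · Prophet inequalities

## 1 Introduction

An operator of Internet data centers (IDCs) has two ways to avoid diesel generation during a power outage. It can move workload to another region, or it can draw on stored energy. Jiang, Yu and Cao [1] combine the two for IDCs located in smart microgrids (SMGs). Following [2–4], they use Lyapunov optimization to obtain a cost gap that is inversely proportional to battery capacity.

Their guarantee assumes inputs that are independent and identically distributed (i.i.d.) over slots. Their outage model, however, has memory: each region alternates between exponential periods of service and outage. Through workload routing, every outage affects the value of stored energy. The number of regions may therefore limit what any online algorithm can achieve.

We study this limit for one storage bank. The benchmark is a clairvoyant operator, who knows all future inputs and has capacity $B$. The online operator has capacity $KB$ and the same power ratings. The ratio $K$ measures the battery investment that replaces a perfect forecast.

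The closest existing works are trading prophet inequalities [5]. Rajput, Chiplunkar and Vaish [6] allow the online trader and the prophet different capacities. Other works study how the competitive ratio depends on capacity [7] and how regret depends on the horizon [8]. Brustle et al. [9] obtain doubly exponential convergence in a selection problem, where the extra resource is further copies of an independent input sequence. The price of causality for batteries is studied for worst-case signals in [10], and regret against fixed storage policies in [11]. To our knowledge, no earlier result determines how the required capacity ratio grows with the number of outage processes.

The challenge is that the outage process has $2^N$ states and can be arbitrarily slow. We compare the two operators through their dual prices, using several classical tools:

- greedy storage for a single price [12] and adapted Lagrange multipliers [13];
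- the level-set decomposition familiar from total variation minimization [14];
- randomized ranks [15] and discrete forms of Tanaka's formula;
- harmonic functions on electrical networks [16].

Our contributions are as follows. All of them concern one lossless storage bank.

- We show that, for convex costs, the algorithm of [1] has excess cost $O(1/K)$ on any input (Theorem 1).
- For a fixed outage probability and $K\le N/24$, we construct instances on which every online policy has excess cost $\Omega(N^{-1/2}e^{-O(K^2/N)})$ (Theorem 2). With $N$ of order $K^2$, the rate $1/K$ is thus optimal.
- We prove that $K=O(N\log\log(1/\varepsilon))$ gives excess $\varepsilon$, whatever the outage durations (Theorem 3). With common outage parameters, $\sqrt N$ times a polylogarithmic factor is enough (Theorem 4). These policies use the input statistics.
- For common outage parameters, short slots, and fixed $B$ and outage probability, we determine the worst-case ratio up to factors $\sqrt{\log N}$ and $\log\log(1/\varepsilon)$ (Corollary 1). It is
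$$\min\{1/\varepsilon,\ \sqrt{N\log(1/\varepsilon)},\ N\}.$$

Section 2 gives the model. Section 3 formulates the comparison and constructs the dual prices. Section 4 proves the bounds, and Sect. 5 concludes.

## 2 System Model

### 2.1 Models Related to Internet Data Centers and Smart Microgrids

We use the workload, generator and market models of [1], with a battery in one SMG. Let $\omega_t$ be the input observed at slot $t$, and let $\chi_t$ be the net energy put into the battery. With capacity $B$, the energy level satisfies
$$E_t=E_{t-1}+\chi_t\in[0,B].\tag{1}$$

All other decisions affect only the current slot. Minimizing over them gives a slot cost $c_\omega(\chi)$, which is lower semicontinuous and piecewise linear on a compact set. We assume that $\chi=0$ is feasible. Fixed charges for battery use or diesel generation may make $c_\omega$ nonconvex.

Let $[\theta^{\min},\theta^{\max}]$ contain the slopes of the convex envelopes of all $c_\omega$. Subtracting $\theta^{\min}\chi$ from the cost does not change long-term averages. Subtracting a function of $\omega$ changes all of them equally. We can therefore choose units such that
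$$|\chi|\le1,\qquad \theta^{\min}=0,\qquad \theta^{\max}=1,\qquad \min_\chi c_\omega(\chi)=0.$$
Capacity is then measured in slots of operation at full power. We assume $B\ge1$.

### 2.2 Models Related to Main Grids

There are $N\ge1$ regions subject to independent outages. Region $i$ has exponential times to attack and to recover, with means $\mathrm{MTTA}_i$ and $\mathrm{MTTR}_i$ slots. Equivalently, its state is *redrawn* at the times of a Poisson process of rate $a_i$, and each redraw gives an outage with probability $\pi_i$, where
$$a_i=\frac1{\mathrm{MTTA}_i}+\frac1{\mathrm{MTTR}_i},\qquad \pi_i=\frac{\mathrm{MTTR}_i}{\mathrm{MTTA}_i+\mathrm{MTTR}_i}.$$
Between consecutive slots, region $i$ is redrawn with probability $q_i=1-e^{-a_i}$. Let $Z_t\in\{0,1\}^N$ be the outage vector, taken to be stationary.

Workloads, electricity prices and wind outputs form a vector $I_t$. It takes finitely many values, is i.i.d. over slots, and is independent of the outages. Thus $\omega_t=(I_t,Z_t)$. We regard $I_t$ as coordinate $0$ of $\omega_t$, with $q_0=1$.

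Let $\mathcal F_t$ contain the inputs, redraws and auxiliary randomization up to slot $t$. The redraws of later slots are independent of $\mathcal F_t$.

### 2.3 Some Discussions About Models

A single storage bank is a special case of the model in [1], so our lower bound applies to that model. Our upper bounds use only (1) and the functions $c_\omega$. They allow any number of IDCs and any routing constraints, but they do not cover several separately constrained batteries.

## 3 Problem Formulation and Price Design

The cost of a policy is $\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,c_{\omega_t}(\chi_t)$. The operator may choose $E_0$. Let $y^*(B)$ be the infimum over online policies, and $y^{\rm c}(B)$ the infimum over policies that know the entire input sequence. We study the *excess cost*
$$y^*(KB)-y^{\rm c}(B).$$
Below, $C$ denotes an absolute constant that may change from line to line.

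### 3.1 Relaxed Problem

We first record two facts about battery operation.

**Lemma 1**

1. *Given a sequence $\xi_t$, let $X_0=B$ and $X_t=\min\{B,(X_{t-1}+\xi_t)^+\}$, with shortage $s_t=(-X_{t-1}-\xi_t)^+$. Then every sequence $E_t\in[0,B]$ satisfies*
$$\sum_{t=1}^T s_t\le\sum_{t=1}^T(E_t-E_{t-1}-\xi_t)^+.$$
2. *An online policy for the convex envelopes can be implemented for the original costs, at the same expected cost, with four more units of capacity.*

*Proof*

1. Consider whether $X_{t-1}+\xi_t$ is below, inside or above $[0,B]$. In each case,
$$(E_t-X_t)^++s_t\le(E_{t-1}-X_{t-1})^++(E_t-E_{t-1}-\xi_t)^+.$$
Summing over $t$ gives the claim.

2. Write $\chi_t=\alpha\chi^++(1-\alpha)\chi^-$, where $\chi^-\le\chi^+$ are feasible and the same mixture of their costs equals the envelope at $\chi_t$. Let $e_{t-1}$ be the accumulated rounding error. Its law, given the inputs and the unrounded decisions, can be computed online. Use $\chi^+$ on the lowest $\alpha$-fraction of this law, randomizing ties, and use $\chi^-$ otherwise.

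   This preserves the expected cost and keeps the conditional mean of $e_t$ at zero. The support of $e_t$ keeps diameter at most $2$, because smaller errors receive the larger increment and $\chi^+-\chi^-\le2$. Hence $|e_t|\le2$. ∎

By part 2, and since passing to envelopes can only lower $y^{\rm c}$, it suffices to prove upper bounds for convex costs. This increases $K$ by at most $4$. We assume convexity from now on.

Let $\xi_\theta(\omega)$ be the smallest minimizer of $c_\omega(\chi)-\theta\chi$. It is nondecreasing in $\theta$, and for $\lambda\in[0,1]$,
$$c_\omega(\chi)=\int_0^1(\chi-\xi_\theta(\omega))^+d\theta,\qquad \min_\chi\{c_\omega(\chi)-\lambda\chi\}=-\int_0^\lambda\xi_\theta(\omega)\,d\theta.\tag{2}$$

A *price process* is an adapted process $\lambda_t\in[0,1]$ that is jointly stationary with the inputs and redraws. We associate with it
$$D=\mathbb E\bigl|\mathbb E[\lambda_1\mid\mathcal F_0]-\lambda_0\bigr|,\qquad p_\theta(\omega)=\mathbb P(\lambda_0>\theta\mid\omega_0=\omega),$$
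$$v=-\int_0^1\mathbb E[p_\theta(\omega_0)\xi_\theta(\omega_0)]\,d\theta.$$

**Lemma 2** *For all $B',\eta>0$, there is a price process with $y^*(B')\le v-B'D/2+\eta$.*

*Proof* Over $T$ slots, consider the relaxed problem
$$v_T=\min\ \mathbb E\sum_{t=1}^T\bigl[c_{\omega_t}(\chi_t)+(E_t-E_{t-1}-\chi_t)^+\bigr].$$
Here $E_0=0$, and $\chi_t$ and $E_t\in[0,B']$ are functions of $\omega_1,\dots,\omega_t$.

Repeat a solution in consecutive blocks of $T$ slots. Resetting $E$ to zero between blocks adds no penalty. Drive the real battery by the rule in part 1 of Lemma 1, with $\xi_t=\chi_t$. Its increment lies between $0$ and $\chi_t$ and costs at most $c_{\omega_t}(\chi_t)+s_t$. Hence $y^*(B')\le v_T/T$.

Next, write $x^+=\max_{0\le\lambda\le1}\lambda x$. The finite-dimensional minimax theorem gives adapted $\lambda_t\in[0,1]$ such that
$$v_T=\min_{\chi,E}\ \mathbb E\sum_{t=1}^T\bigl[c_{\omega_t}(\chi_t)-\lambda_t\chi_t+\lambda_t(E_t-E_{t-1})\bigr].$$
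Summation by parts gives
$$\Bigl|\sum_{t=1}^T\lambda_t(E_t-E_{t-1})+\sum_{t=1}^{T-1}\Bigl(E_t-\frac{B'}2\Bigr)(\lambda_{t+1}-\lambda_t)\Bigr|\le B'.\tag{3}$$
Choose $E_t=B'$ when $\mathbb E[\lambda_{t+1}\mid\mathcal F_t]>\lambda_t$, and $E_t=0$ otherwise. Then (2) yields
$$v_T\le-\sum_{t=1}^T\mathbb E\int_0^{\lambda_t}\xi_\theta(\omega_t)\,d\theta-\frac{B'}2\sum_{t=1}^{T-1}\mathbb E\bigl|\mathbb E[\lambda_{t+1}\mid\mathcal F_t]-\lambda_t\bigr|+B'.$$

Finally, repeat these multipliers in blocks with an independent uniform phase. The result is a price process. Each block boundary adds at most $1$ to the total drift, so $v_T/T\le v-B'D/2+2B'/T$. Take $T$ large. ∎

### 3.2 Proposed Price Construction

The key idea has three steps:

- split the clairvoyant's cost into the price levels $\theta$ of (2);
- for each level, construct a new price whose conditional mean is nearly $p_\theta(\omega_t)$;
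- bound the total drift of the new prices in terms of $D$.

Fix $\varepsilon\in(0,1/4]$. For $p\in[0,1]$, put
$$\tilde p=\varepsilon+(1-2\varepsilon)\min\{p,1-p\},\qquad r(p)=\tilde p\ln(e/\tilde p).$$
The function $r$ is concave and takes values in $[\varepsilon,1]$. Define $\varphi$ by $\varphi''=-1/r$ and $\varphi(0)=\varphi(1)=0$. Then
$$M:=\max|\varphi'|=\int_0^{1/2}\frac{dp}{r(p)}\le2\ln\ln(e/\varepsilon).\tag{4}$$
For a random variable $P\in[0,1]$, write $\operatorname{Gap}(P)=\varphi(\mathbb EP)-\mathbb E\varphi(P)$. Its conditional version is $\operatorname{Gap}(P\mid S)$.

Let $\sigma(x)=1/(1+e^{-x})$ and $m(s)=\int_{\mathbb R}\sigma(s-x)\sigma'(x)\,dx$. Define
$$Q_p(u)=\sigma\bigl(s-\sigma^{-1}(u)\bigr),\qquad\text{where } m(s)=\varepsilon+(1-2\varepsilon)p.$$
The map $Q_p$ is decreasing and is its own inverse. Thus, for uniform $U$,
$$\mathbb P(Q_p(U)>x)=Q_p(x),\qquad|\mathbb EQ_p(U)-p|\le\varepsilon.\tag{5}$$

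**Lemma 3** *For every random variable $P\in[0,1]$,*
$$\int_0^1|\mathbb EQ_P(u)-Q_{\mathbb EP}(u)|\,du\le C\operatorname{Gap}(P).$$

*Proof* By Taylor's formula with integral remainder, it suffices to prove $\int_0^1|\partial_p^2Q_p(u)|\,du\le C/r(p)$.

Put $x=\sigma^{-1}(u)$ and $g=\sigma''/\sigma'=1-2\sigma$. Then
$$\partial_p^2Q_p(u)=(1-2\varepsilon)^2\,\frac{\sigma'(s-x)}{m'(s)^2}\Bigl(g(s-x)-\frac{m''(s)}{m'(s)}\Bigr).$$
Here $m''/m'$ is the mean of $g(s-x)$ under the weight $\sigma'(s-x)\sigma'(x)$. The mean absolute deviation of $g$ is at most twice the mean of $1-g=2\sigma$. Using $\sigma'(x)\le e^x$, we get
$$\int_0^1|\partial_p^2Q_p|\,du\le\frac4{m'(s)^2}\int_{\mathbb R}\sigma(s-x)\sigma'(s-x)e^x\,dx=\frac{2e^s}{m'(s)^2}.$$
By symmetry, $e^s$ may be replaced by $e^{-|s|}$.

Since $e^{-|x|}/4\le\sigma'(x)\le e^{-|x|}$, both $m'(s)$ and $\tilde p=m(-|s|)$ are within absolute constant factors of $(1+|s|)e^{-|s|}$. The integral is therefore at most $Ce^{|s|}/(1+|s|)^2\le C/r(p)$. ∎

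The construction maintains a finite-valued *label* $S$, a function $P$ of the label, and a uniform variable $U$ independent of the label. The current price is $\Lambda=Q_P(U)$. There are two operations.

**Reveal.** Append to $S$ a variable independent of everything so far. Replace $P$ by a function $P'$ of the new label with $\mathbb E[P'\mid S]=P$, and keep $U$. The *charge* is $\mathbb E\operatorname{Gap}(P'\mid S)$. By Lemma 3, the conditional mean of the price change has $L^1$ norm at most $C$ times the charge.

**Forget.** Replace $S$ by a function $S'$ of it, and $P$ by $P'=\mathbb E[P\mid S']$. The charge is $\mathbb E\operatorname{Gap}(P\mid S')$. By (5), the survival function of $\Lambda$ given $S'$ is $F(x)=\mathbb E[Q_P(x)\mid S']$. Replace $U$ by $F(\Lambda)$, which is uniform and independent of $S'$. The old and new prices are monotonically coupled, so their expected distance is $\mathbb E\int_0^1|F-Q_{P'}|$. By Lemma 3, this is at most $C$ times the charge.

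A *schedule for level $\theta$* is a sequence of these operations that leads from label $\omega_t$ with $P=p_\theta(\omega_t)$ to label $\omega_{t+1}$ with $P=p_\theta(\omega_{t+1})$. It may reveal only the redraw indicators and redrawn values of slot $t+1$.

**Lemma 4** *Take the price process of Lemma 2 with $B'=KB$. If each level $\theta$ has a schedule of total charge at most $\Gamma_\theta$, then*
$$y^*(KB)-y^{\rm c}(B)\le\varepsilon+\eta+\frac B2\Bigl(C\int_0^1\Gamma_\theta\,d\theta-KD\Bigr).$$

*Proof* Repeating the schedule gives an adapted process $\Lambda_t\in[0,1]$ with
$$\bigl|\mathbb E[\Lambda_t\mid\omega_t]-p_\theta(\omega_t)\bigr|\le\varepsilon,\qquad\mathbb E\bigl|\mathbb E[\Lambda_{t+1}\mid\mathcal F_t]-\Lambda_t\bigr|\le C\Gamma_\theta.$$
Apply part 1 of Lemma 1 with $\xi_t=\xi_\theta(\omega_t)$. The process $X_t$ is adapted, and $s_t\ge\Lambda_t(X_t-X_{t-1}-\xi_t)$. Summation by parts as in (3) gives
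$$\frac1T\sum_{t=1}^T\mathbb Es_t\ge-\mathbb E[p_\theta(\omega_0)\xi_\theta(\omega_0)]-\varepsilon-\frac B2C\Gamma_\theta-\frac BT.$$
By Lemma 1, every clairvoyant policy has $\sum_t(\chi_t-\xi_\theta(\omega_t))^+\ge\sum_ts_t$. Integrating over $\theta$ and using (2), we obtain $y^{\rm c}(B)\ge v-\varepsilon-\frac B2C\int\Gamma_\theta\,d\theta$. Combine this with Lemma 2. ∎

## 4 Analysis

### 4.1 The Lyapunov Algorithm and a Lower Bound

In our units, and with both power ratings bounded by $1$, the algorithm of [1] takes $V=KB-2$. At slot $t$ it minimizes $c_{\omega_t}(\chi)-\lambda_t\chi$, where $\lambda_t=1-(E_{t-1}-1)/V$. The following guarantee adapts the usual sample-path drift argument [4].

**Theorem 1** *For convex costs and $K\ge4$, this algorithm is feasible. On every input sequence, its average cost over $T$ slots exceeds that of any clairvoyant policy with capacity $B$ by at most $2/K+O(1/T)$.*

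*Proof* If $E_{t-1}<1$, then $\lambda_t>1$ and $\chi_t\ge0$. If $E_{t-1}>KB-1$, then $\lambda_t<0$ and $\chi_t\le0$. This proves feasibility.

For clairvoyant decisions $\chi_t^\circ$, we have $c_{\omega_t}(\chi_t)-c_{\omega_t}(\chi^\circ_t)\le\lambda_t(\chi_t-\chi_t^\circ)$. Since $\lambda_{t+1}-\lambda_t=-\chi_t/V$, telescoping $\lambda_t^2$ gives $\sum\lambda_t\chi_t\le T/(2V)+O(1)$. By (3), $-\sum\lambda_t\chi_t^\circ\le TB/(2V)+O(1)$. Finally, $(1+B)/(2V)\le2/K$. ∎

We now show that outages and workload routing alone can force this rate.

**Theorem 2** *Let $\pi\in(0,1/2]$, and let $B,K,N$ be positive integers with $N\ge24K$. There is a convex instance with constant workload and electricity prices, no wind, and $N$ regions with $\pi_i=\pi$ and $a_i=1/(4BN)$, for which*
$$y^*(KB)-y^{\rm c}(B)\ge\frac{\pi}{140\sqrt N}\exp\Bigl(-\frac{72K^2}{\pi N}\Bigr).$$
*In particular, $N=\lceil24K^2/\pi\rceil$ gives excess cost $\Omega(\pi^{3/2}/K)$.*

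*Proof*

1. *The instance.* Let $f:\{0,\dots,N\}\to[0,1]$ be a nondecreasing function, chosen below. Servers have zero idle power and unit power usage effectiveness, so workload can be measured in energy.

   Each of the $N$ regions has an IDC of workload capacity $2$, grid prices $0$, and diesel price $1$. One further IDC is permanently islanded. It holds the battery, with $|\chi|\le1$ and no usage charge, and it can serve the whole workload of $2N+1$. Its diesel cost is convex, with slope $f(k)$ on $[2k,2k+2]$.

   When $k$ regions are out, it is optimal to fill the connected IDCs and send the remaining $2k+1$ units to the islanded one. Its diesel output is $2k+1+\chi$. Up to a function of $k$, which we discard, the slot cost is $f(k)\chi$.

2. *The diesel curve.* Put $a=1/(4BN)$. In continuous time, the number of outages is a reversible birth–death chain with binomial law $b(k)$. Its jumps from $k$ to $k+1$ occur at long-term rate $\gamma_k=b(k)(N-k)a\pi$.

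   Let $H$ be the set of $6K$ consecutive integers starting at $\lfloor\pi N\rfloor$, and let $F=(\sum_{k\in H}1/\gamma_k)^{-1}$. Define $f(0)=0$ and
$$f(k+1)-f(k)=\frac F{\gamma_k}\,\mathbf 1\{k\in H\}.$$
The generator $\mathcal L$ satisfies
$$b(k)\mathcal Lf(k)=\gamma_k\bigl(f(k+1)-f(k)\bigr)-\gamma_{k-1}\bigl(f(k)-f(k-1)\bigr).$$
This is nonzero at only two states, and $\mathbb E|\mathcal Lf|=2F$.

3. *Online cost.* Since $e^{\mathcal L}f-f=\int_0^1e^{s\mathcal L}\mathcal Lf\,ds$, the one-slot drift of $f$ has $L^1$ norm at most $2F$. By (3), $y^*(KB)\ge-KBF$.

4. *Clairvoyant cost.* Call a redraw isolated if no other redraw occurs within time $2B$ of it. This has probability $e^{-4BNa}=1/e$, independently of the states just before and after it.

   At each isolated upward jump, the clairvoyant charges for the preceding $B$ slots and discharges for the following $B$ slots. These windows are disjoint. A jump from $k\in H$ earns $BF/\gamma_k$, so $y^{\rm c}(B)\le-6KBF/e\le-2KBF$.

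5. *The difference.* The excess is at least $KBF\ge\frac B6\min_{k\in H}\gamma_k$. For $k\in H$ we have $N-k\ge N/4$ and $|k-\pi N|\le6K$. Thus $B\gamma_k\ge\pi b(k)/16$.

   The standard binomial estimate gives $b(k)\ge(2N)^{-1/2}e^{-N\,\mathrm{KL}(k/N\,\|\,\pi)}$, and $\mathrm{KL}(x\|\pi)\le(x-\pi)^2/(\pi(1-\pi))$. The claim follows because $96\sqrt2<140$. ∎

### 4.2 Arbitrary Outage Parameters

To show that Theorem 2 is nearly sharp, we must bound the charges in Lemma 4. For a random variable $\lambda\in[0,1]$ and a finite-valued $S$, put $P_\theta=\mathbb P(\lambda>\theta\mid S)$ and
$$\Phi(\lambda\mid S)=\int_0^1\mathbb E\varphi(P_\theta)\,d\theta.$$
By concavity, refining $S$ can only decrease $\Phi$. For a uniform variable $U$, define the *mismatch*
$$Y(\lambda,U\mid S)=\int_0^1\bigl|\mathbf 1\{U<P_\theta\}-\mathbf 1\{\lambda>\theta\}\bigr|\,\bigl|\varphi'(U)-\varphi'(P_\theta)\bigr|\,d\theta.$$
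We omit $S$ when it is constant.

The *rank* of $\lambda$ given $S$ is its position from the top in its conditional law, with ties randomized. It is uniform and independent of $S$, and $\{U<P_\theta\}=\{\lambda>\theta\}$ almost surely.

**Lemma 5** *Let $U$ be the rank of $\lambda_0$ given an $\mathcal F_0$-measurable $S$. If $S'$ is independent of $U$, then for $t\ge0$,*
$$0\le\mathbb EY(\lambda_t,U\mid S')\le\Phi(\lambda_t\mid S')-\Phi(\lambda_0\mid S)+tMD.$$

*Proof* Since $\varphi'$ decreases, the integrand of $Y$ equals
$$\bigl(\mathbf 1\{U<P_\theta\}-\mathbf 1\{\lambda>\theta\}\bigr)\bigl(\varphi'(U)-\varphi'(P_\theta)\bigr).$$
Given $S'$, the two indicators have the same mean. Hence
$$\mathbb EY(\lambda_t,U\mid S')=\Phi(\lambda_t\mid S')-\mathbb E[\lambda_t\varphi'(U)].$$
Applied to $\lambda_0$ and $S$, whose mismatch is zero, this identity gives $\mathbb E[\lambda_0\varphi'(U)]=\Phi(\lambda_0\mid S)$. Finally, $|\mathbb E[(\lambda_t-\lambda_0)\varphi'(U)]|\le tMD$. ∎

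**Theorem 3** *For arbitrary $\mathrm{MTTA}_i$ and $\mathrm{MTTR}_i$ and every $\varepsilon\in(0,1/4]$, we have $y^*(KB)\le y^{\rm c}(B)+\varepsilon$ whenever*
$$K\ge CN\ln\ln(e/\varepsilon).$$

*Proof* The schedule updates the coordinates $i=0,\dots,N$ in turn. Let $R$ indicate whether coordinate $i$ is redrawn, and put
$$P_i(\omega,j)=\mathbb P(\lambda_1>\theta\mid\omega_1=\omega,\ R=j).$$
For $i=0$, only $j=1$ occurs. Since $R$ is independent of $\omega_1$, the average of $P_i(\omega,R)$ over $R$ is $p_\theta(\omega)$. Starting from the current label $\omega$, perform four operations:

1. reveal $R$, with $P=P_i(\omega,R)$;
2. if $R=1$, forget coordinate $i$;
3. if $R=1$, reveal its new value, with $P=P_i(\omega',1)$ at the updated state $\omega'$;
4. forget $R$.

The updated state has the stationary law and is independent of $R$. We therefore end with $P=p_\theta(\omega')$, as required.

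Operations 1 and 4 each have charge $\mathbb E\operatorname{Gap}(P_i(\omega,R)\mid\omega)$. Its integral over $\theta$ is
$$\Phi(\lambda_1\mid\omega_1)-\Phi(\lambda_1\mid\omega_1,R)\le MD.$$
The inequality follows from stationarity and Lemma 5, with $S=\omega_0$ and $S'=(\omega_1,R)$.

Write $\omega^{-i}$ for the coordinates other than $i$. Operations 2 and 3 each have charge $q_i\,\mathbb E\operatorname{Gap}(P_i(\omega,1)\mid\omega^{-i})$. Let $S'$ consist of $\omega_1^{-i}$, $R$, and the new value of coordinate $i$ if $R=1$. The integral of this charge is
$$\Phi(\lambda_1\mid\omega_1^{-i},R)-\Phi(\lambda_1\mid S')\le\Phi(\lambda_0\mid\omega_0^{-i})-\Phi(\lambda_1\mid S')\le MD.$$
Here Lemma 5 applies with $S=\omega_0^{-i}$, because $S'$ is a function of $S$ and the new redraws.

Thus $\int\Gamma_\theta\,d\theta\le4(N+1)MD$. Apply Lemma 4 and (4), and let $\eta\to0$. ∎

### 4.3 Common Outage Parameters

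Suppose now that $q_i=q$ and $\pi_i=\pi\le1/2$ for all regions, as in the simulations of [1]. We first need three consequences of the concavity of $r$. Define
$$\delta(p,p')=\frac{(p-p')^2}{r((p+p')/2)},$$
$$\beta_u(y)=\varphi(u)+\varphi'(u)y-\varphi(u+y)=y^2\int_0^1\frac{(1-s)\,ds}{r(u+sy)}.$$

**Lemma 6**

1. *$\beta_u(y)\le64\beta_u(y/4)$.*
2. *For $p\le p'$ and real $h_1,h_2$, we have $\int_p^{p'}\min_j|\varphi'(x)-h_j|\,dx\ge\delta(p,p')/32$.*
3. *Let $P,P'$ be i.i.d. with finitely many values, each of probability at least $\gamma_0\ge0$. Then*
$$\operatorname{Gap}(P)\le\ln\bigl(e/\max\{\gamma_0,\varepsilon\}\bigr)\,\mathbb E\delta(P,P').$$

*Proof*

1. Concavity and positivity give $r(u+sy)\ge(1-s)\,r(u+sy/8)$. Hence
$$\beta_u(y)\le2y^2\int_0^{1/2}\frac{ds}{r(u+sy/4)}\le64\beta_u(y/4).$$

2. Let $r_0$ be the value of $r$ at the midpoint, and let $\Delta=p'-p$. On $[p,p']$ we have $r\le2r_0$, so $|\varphi''|\ge1/(2r_0)$. Each set $\{|\varphi'-h_j|<\Delta/(16r_0)\}$ therefore covers at most a quarter of the interval. Integrate over the rest.

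3. Let $u=\mathbb EP$ and $\gamma=\max\{\gamma_0,\varepsilon\}$. Fix a value $p$ of $P$, and put $r_0=r((u+p)/2)$. The point $u$ is a convex combination of points of $[0,1]$ that gives weight at least $\gamma_0$ to $(u+p)/2$. Together with $\varepsilon\le r\le1$, this gives $r(u)\ge\gamma r_0$.

   By concavity, $r(u+s(p-u))$ is at least $r_0\max\{\gamma,2s\}$ for $s\le1/2$, and at least $2(1-s)r_0$ for $s\ge1/2$. Integration gives $\beta_u(p-u)\le\ln(e/\gamma)\,\delta(p,u)$. Since $r$ is concave, $\delta(p,\cdot)$ is convex, so $\delta(p,u)\le\mathbb E\delta(p,P')$. Average over $p$. ∎

Write $\bar p_\theta(z)=\mathbb P(\lambda_0>\theta\mid Z_0=z)$ and $u_\theta=\mathbb P(\lambda_0>\theta)$. Put
$$\tau=\lceil q^{-1}\ln(16N/\pi)\rceil,\qquad\nu=\min\{1,Nq\}.$$
The next lemma says that a price with small drift cannot depend much on the outage vector.

**Lemma 7** *$\Phi(\lambda_0)-\Phi(\lambda_0\mid Z_0)\le64\tau MD$.*

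*Proof* Let $k(z,z')=\mathbb P(Z_\tau=z'\mid Z_0=z)/\mathbb P(Z_\tau=z')$. This is a product of $N$ factors, each within $(1-q)^\tau/\pi\le1/(16N)$ of $1$. Hence $|k-1|\le1/8$.

Let $U$ be the unconditional rank of $\lambda_0$. Given $Z_\tau$, it has density at most $2$. By Lemma 5, $\mathbb EY(\lambda_\tau,U)\le\tau MD$.

Fix $\theta$. Put $u=u_\theta$, $y(z)=\bar p_\theta(z)-u$ and $\mu=\mathbb E|y(Z_0)|$. Since $\mathbb Ey(Z_0)=0$,
$$|\mathbb P(U<u\mid Z_\tau=z)-u|=\bigl|\mathbb E[y(Z_0)(k(Z_0,z)-1)]\bigr|\le\mu/8.$$

If $y(z)\ge\mu/4$, it follows that $\mathbb P(\lambda_\tau>\theta,\ U\ge u\mid Z_\tau=z)\ge y(z)/2$. Under the density bound, the mismatch is smallest when this mass fills $[u,u+y(z)/4]$. So the integrand of $Y(\lambda_\tau,U)$ has conditional mean at least
$$2\beta_u(y(z)/4)\ge\beta_u(y(z))/32.$$
The same holds when $y(z)\le-\mu/4$.

If $|y(z)|<\mu/4$, convexity gives
$$\beta_u(y(z))\le\tfrac12\bigl[\beta_u(\mu/2)+\beta_u(-\mu/2)\bigr]\le\tfrac12\mathbb E\beta_u(y(Z_0)),$$
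because the positive and negative parts of $y(Z_0)$ both have mean $\mu/2$.

Therefore $\mathbb E\beta_u(y(Z_0))=\varphi(u)-\mathbb E\varphi(\bar p_\theta(Z_0))$ is at most $64$ times the mean of the integrand. Integrate over $\theta$. ∎

The square root comes from balancing Lemma 7 against the quadratic variation of the price.

**Lemma 8** *For every integer $\ell\ge1$,*
$$\int_0^1\mathbb E\,\delta\bigl(\bar p_\theta(Z_0),\bar p_\theta(Z_1)\bigr)\,d\theta\le CM\Bigl[\bigl(\ell+\sqrt{\ell\nu\tau}\bigr)D+2^{-\ell}\Bigr].$$

*Proof* Let $U$ be the rank of $\lambda_0$ given $Z_0$. Put $w=\varphi'(U)$, $d=|\lambda_1-\lambda_0|$, and $h(\theta)=\varphi'(u_\theta)$ for $\theta\in\mathbb R$. The function $h$ is nondecreasing. Its Stieltjes measure has mass $2M$ and is supported on $[0,1]$.

Let $J$ indicate that some region is redrawn at slot $1$. It is independent of $\mathcal F_0$, and $\mathbb EJ\le\nu$. Define
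$$W=J\int_{\min\{\lambda_0,\lambda_1\}}^{\max\{\lambda_0,\lambda_1\}}|w-h(\theta)|\,d\theta.$$

1. *Reduction to $W$.* Suppose $U$ lies strictly between $\bar p_\theta(Z_0)$ and $\bar p_\theta(Z_1)$. Then $J=1$, and $\mathbf 1\{\lambda_0>\theta\}\ne\mathbf 1\{U<\bar p_\theta(Z_1)\}$. So either the price crosses $\theta$, or $\theta$ contributes to $Y(\lambda_1,U\mid Z_1)$.

   The variable $U$ is independent of $(Z_0,Z_1)$. Apply part 2 of Lemma 6 with $h_1=h(\theta)$ and $h_2=\varphi'(\bar p_\theta(Z_1))$, and then Lemma 5. This gives
$$\int_0^1\mathbb E\delta\,d\theta\le32\bigl(\mathbb EW+\mathbb EY(\lambda_1,U\mid Z_1)\bigr)\le32(\mathbb EW+MD).\tag{6}$$

2. *Splitting $W$.* Fix $A\ge1$, and put $h_\pm=h(\lambda_0\pm Ad)$. If $w>h_+$, every $\theta\in(\lambda_0,\lambda_0+Ad)$ contributes at least $w-h_+$ to $Y(\lambda_0,U)$. The case $w<h_-$ is symmetric. Hence $Ad\cdot\operatorname{dist}(w,[h_-,h_+])\le Y(\lambda_0,U)$, and
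$$W\le d\,(h_+-h_-)+J\,Y(\lambda_0,U)/A.$$
Lemma 5 with $t=0$ and Lemma 7 now yield
$$\mathbb EW\le2M\sup_{x\in[0,1]}\mathbb E\bigl[d\,\mathbf 1\{|\lambda_0-x|\le Ad\}\bigr]+\frac{64\nu\tau MD}A.\tag{7}$$

3. *Movement near a fixed level.* For $\rho>0$, take a convex $g$ with $g''=\rho^{-1}\mathbf 1_{[x-2\rho,x+2\rho]}$ and $|g'|\le2$. By stationarity,
$$\mathbb E[g(\lambda_1)-g(\lambda_0)-g'(\lambda_0)(\lambda_1-\lambda_0)]\le2D.$$
The expression in brackets is nonnegative. When $|\lambda_0-x|\le\rho$, it is at least $\frac12\min\{d,d^2/\rho\}$. Thus
$$\mathbb E\bigl[\min\{d,d^2/\rho\}\,\mathbf 1\{|\lambda_0-x|\le\rho\}\bigr]\le4D.$$

   Apply this with $\rho=1,\frac12,\dots,2^{-\ell}$. If $\rho/2<|\lambda_0-x|\le\min\{\rho,Ad\}$, then $d\le2A\min\{d,d^2/\rho\}$. At the last scale, use $d\le\rho+\min\{d,d^2/\rho\}$. The supremum in (7) is therefore at most $8A\ell D+4D+2^{-\ell}$.

Take $A=\max\{1,\sqrt{\nu\tau/\ell}\}$ and combine (6) and (7). ∎

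**Theorem 4** *Suppose all regions have the same $q$ and the same $\pi\le1/2$. Let $\varepsilon\in(0,1/4]$ and $L=\ln(B/\varepsilon)$. Put $\kappa=\ln(e/\max\{\pi,\varepsilon\})$ if $Nq\le1$, and $\kappa=\ln(e/\varepsilon)$ otherwise. Then $y^*(KB)\le y^{\rm c}(B)+\varepsilon$ whenever*
$$K\ge C\kappa\,\ln\ln(e/\varepsilon)\Bigl(L+\sqrt{\min\{N,1/q\}\,L\,\ln(16N/\pi)}\Bigr).$$

*Proof* The schedule first forgets $I_t$, which gives $P=\bar p_\theta(Z_t)$. It then updates the outages, and finally reveals $I_{t+1}$. The first and last charges each integrate to $\Phi(\lambda_1\mid Z_1)-\Phi(\lambda_1\mid\omega_1)$. This is at most $MD$, by Lemma 5 with $S=Z_0$ and $S'=\omega_1$.

To update a group of regions, reveal which subset $H$ of the group is redrawn, leaving $P$ unchanged. Forget the states in $H$, reveal their new values with $P=\bar p_\theta$, and drop $H$ from the label. Given $H$, the charge is $2G_H$, where
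$$G_H=\mathbb E\operatorname{Gap}\bigl(\bar p_\theta(Z)\mid Z^{-H}\bigr).$$

Let $\delta_H$ be the mean of $\delta=\delta(\bar p_\theta(Z_0),\bar p_\theta(Z_1))$ given that exactly the regions in $H$ are redrawn. Under this condition and given $Z^{-H}$, the two arguments of $\delta$ are i.i.d. So part 3 of Lemma 6 applies.

**Case 1:** $Nq>1$. Update all regions as one group. Since $G_H\le\kappa\delta_H$, the charge is at most $2\kappa\,\mathbb E\delta$.

**Case 2:** $Nq\le1$. Update the regions one at a time. Taking $\gamma_0=\pi$ gives $G_{\{i\}}\le\kappa\delta_{\{i\}}$. Region $i$ is the only one redrawn with probability $q(1-q)^{N-1}\ge q/e$. Hence the charge is $2q\sum_iG_{\{i\}}\le2e\kappa\,\mathbb E\delta$.

In both cases, Lemma 8 gives
$$\int_0^1\Gamma_\theta\,d\theta\le C\kappa M\Bigl[\bigl(\ell+\sqrt{\ell\nu\tau}\bigr)D+2^{-\ell}\Bigr].$$
Moreover, $\nu\tau\le2\min\{N,1/q\}\ln(16N/\pi)$. Choose $\ell=O(L)$ so that the last term contributes at most $\varepsilon$ in Lemma 4. Letting $\eta\to0$ gives excess at most $2\varepsilon$. Replace $\varepsilon$ by $\varepsilon/2$. ∎

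### 4.4 The Worst-Case Capacity Ratio

Fix $\pi\in(0,1/2]$ and a positive integer $B$. Consider all instances with $n\le N$ regions, outage probability $\pi$, and a common $q\le1/n$. The last condition says that slots are short enough for at most one region to be redrawn per slot on average. Let $K^*(N,\varepsilon)$ be the least positive integer $K$ that gives excess at most $\varepsilon$ on all these instances.

**Corollary 1** *Let $N\ge2$, $\varepsilon\in(0,1/4]$, and $K_0=\min\{1/\varepsilon,\sqrt{N\ln(1/\varepsilon)},N\}$. There are $c_1,c_2>0$, depending only on $\pi$ and $B$, such that*
$$\frac{c_1K_0}{\sqrt{\ln N}}\le K^*(N,\varepsilon)\le c_2K_0\sqrt{\ln N}\,\ln\ln(e/\varepsilon).$$

*Proof* For the upper bound, use Theorem 1 with Lemma 1 if $K_0=1/\varepsilon$, and Theorem 3 if $K_0=N$. Otherwise $\ln(1/\varepsilon)\le K_0$, and Theorem 4 applies.

For the lower bound, Theorem 2 with $n=24K^2$ gives $K^*=\Omega(\min\{1/\varepsilon,\sqrt N\})$. This suffices when $\varepsilon\ge\pi^2/(140^2N)$, since then $\ln(1/\varepsilon)=O(\ln N)$.

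For smaller $\varepsilon$, take $n=N$. The prefactor in Theorem 2 then exceeds $\sqrt\varepsilon$. The exponential factor is at least $\sqrt\varepsilon$ whenever $K\le\sqrt{\pi N\ln(1/\varepsilon)}/12$. With the condition $K\le N/24$, this gives $K^*=\Omega(K_0)$. ∎

## 5 Summary

We studied how much battery capacity replaces a perfect forecast for IDCs with one storage bank and independent exponential outages. In the worst case, the inverse-capacity tradeoff of the Lyapunov algorithm cannot be improved until the capacity ratio is of order $\sqrt N$. With common outage parameters, a ratio larger by a polylogarithmic factor makes the excess smaller than any fixed power of $1/N$. A positive excess can remain up to ratio $N/24$. Beyond order $N$, it decays doubly exponentially in $K/N$ for all outage parameters.

The upper bounds use the input statistics and do not provide a rule as simple as the Lyapunov algorithm. The exact logarithmic factors, and the case of several separately constrained batteries, are not settled here.
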